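# Learning Decision Boundaries by Least Squares: Optimal Black-Box Reductions Under Localized Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares adapts to many low-dimensional structures in regression. Classifiers that adapt to the same structures in a decision boundary typically minimize a loss that is not convex in the boundary. We determine how much of the regression theory carries over when the regression method is only called as a subroutine. The boundary is a graph, and the two classes separate from it at a two-sided power rate with local exponent $K\in[\kappa^-,\kappa^+]$. Put $\theta^\pm=\kappa^\pm/(\kappa^\pm+1)$. For any class of entropy $H$ containing the boundary, polynomially many least squares fits, some made at prediction time, give excess risk $O(\epsilon)$ from $\tilde O(H\epsilon^{-a})$ observations, where
$$a=1+\theta^++(1-2\theta^-)_+ .$$
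No black-box reduction with polynomially many fits has a smaller exponent uniformly over classes, even with arbitrary convex losses. The exponent equals that of 0-1 loss minimization exactly when $\kappa^-=\kappa^+\le1$. If $K$ is Hölder continuous and at most 1, a localized version attains the minimax rate adaptively, up to logarithms. This gives deep network classifiers trained by least squares for compositional boundaries, and a polynomial-time classifier for additive ones. If $K\equiv1$, it suffices to make $O(\log n)$ calls to any regression method with an oracle inequality whose leading constant is close to one.

## 1 Introduction

Deep neural networks (DNNs) fitted by least squares estimate structured regression functions at rates that depend only on an effective dimension (Schmidt-Hieber, 2020). The corresponding classification problem is to estimate a structured decision boundary under a noise condition (Mammen and Tsybakov, 1999). Kim et al. (2021) obtained suboptimal rates for DNN classifiers in this model. Hu et al. (2022) and Meyer (2022) reached the optimal exponent under two-sided conditions on the separation of the classes. Both minimize the empirical 0-1 loss.

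Hu et al. conjectured that every structure to which DNNs adapt in regression can also be exploited in boundary classification. They expected their localized analysis to extend to other methods, and they left open the use of losses other than the 0-1 loss. If 0-1 loss minimization is allowed, the conjecture is largely a matter of entropy and approximation bounds. We study its algorithmic form: **does a method that can fit a structure in regression thereby learn a decision boundary with that structure?**

There is no direct conversion, because labels are not noisy values of the boundary. Regressing the labels on the features does not help either. The conditional class probability need not be continuous, and it need not share the structure of the boundary. We work under the localized separation condition of Hu et al., and our contributions are as follows.

- We reduce boundary classification to least squares over the boundary class itself, for an arbitrary class (Theorem 1). The exponent of this reduction is optimal among black-box reductions to regression with convex losses (Theorem 2). It falls behind 0-1 loss minimization for two reasons only: the separation exponent varies along the boundary, or it exceeds 1.

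- When the separation exponent is Hölder continuous and at most 1, we attain the minimax rate up to logarithms without knowing this exponent or the smoothness of the boundary (Theorem 4). For additive boundaries the classifier runs in polynomial time.

- When the separation is linear, the regression method need not minimize anything. A nearly sharp oracle inequality with rate $n^{-2/(2+\rho)}$ yields the classification rate $n^{-2/(3+\rho)}$, with no logarithmic loss (Theorem 3).

Hu et al. singled out inconsistent separation as a possible cause of suboptimality by comparing upper bounds. Theorem 2 shows that it is an actual obstruction for every black-box reduction to regression.

## 2 Preliminary

We write $\tilde O$ for bounds up to powers of $\log n$, and assume $n\ge2$. The constants $c,C>0$ may change from line to line.

### 2.1 Binary classification

The feature vector is $X=(Z,U)\in[0,1]^{d-1}\times[0,1]$ and the label is $Y\in\{-1,1\}$. We observe $n$ independent copies. The law $\mu$ of $Z$ is arbitrary and unknown, and $\|\cdot\|_r$ denotes the $L_r(\mu)$ norm. Given $Z=z$, the pair $(U,Y)$ has density $p_\pm(z,u)$ at $Y=\pm1$, with $p_++p_-\le C_0$. Put $m=p_+-p_-$. The excess 0-1 risk $\mathcal E$ of a classifier is the integral of $|m|\,du\,d\mu$ over the set where it differs from $\operatorname{sgn}m$.

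### 2.2 Smooth boundary assumption

A function $f$ with values in $[0,1]$ is identified with the classifier that predicts $1$ when $u\le f(z)$. We assume that the Bayes classifier has this form, with boundary $f^*$.

All function classes below are $[0,1]$-valued. A class $\mathcal F$ has *entropy* at most $H\ge1$ if it is covered by at most $e^H$ sup-norm balls of radius $1/n$ with centers in $\mathcal F$. In Section 4, structure enters through the following condition.

**(S)** There are classes $\mathcal F_S$, $S=1,2,4,\ldots\le n$, with entropy $\tilde O(S)$ and $\inf_{f\in\mathcal F_S}\|f-f^*\|_\infty=\tilde O(S^{-1/\rho})$.

These are the two facts from which the regression rate $\tilde O(n^{-2/(2+\rho)})$ is usually derived.

### 2.3 Separation assumption

Fix $0<\kappa^-\le\kappa^+\le\infty$. The next two conditions come from Hu et al. (2022).

**(M1)** There is a function $K$ with values in $[\kappa^-,\kappa^+]$ such that, for all $z$ and all $u\neq f^*(z)$,
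$$C_0^{-1}\le\frac{m(z,u)\operatorname{sgn}(f^*(z)-u)}{|f^*(z)-u|^{1/K(z)}}\le C_0 .$$

**(M2)** $K$ is $\alpha$-Hölder continuous for some $\alpha\in(0,1]$.

Hu et al. state (M1) near the boundary. We require it on the whole vertical segment, so $|m|$ is also bounded below away from the boundary. No continuity of $m$ is assumed, and (M2) is used only in Section 4. Write
$$\gamma(z)=1/K(z),\qquad \underline\gamma=1/\kappa^+,\qquad \bar\gamma=1/\kappa^-,\qquad \theta^+=\frac1{1+\underline\gamma},\qquad\theta^-=\frac1{1+\bar\gamma}.$$
Integrating (M1) in $u$ gives
$$\mathcal E(f)\asymp\int|f-f^*|^{1+\gamma}\,d\mu. \tag{1}$$

Our benchmark is the following standard bound.

**Lemma 1.** *Assume (M1). If $\hat f$ minimizes the empirical 0-1 loss on $k$ observations among $M$ fixed functions $f_j$, then*
$$\mathbb E\,\mathcal E(\hat f)\le3\min_j\mathcal E(f_j)+C\big(\log(2M)/k\big)^{1/(2-\theta^-)}.$$

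Thus $O(H\epsilon^{-(2-\theta^-)})$ observations suffice for 0-1 loss minimization over $e^H$ functions that include $f^*$.

### 2.4 Regression in classification

A *regression oracle* for $\mathcal F$ receives finitely many points $z_j$ and convex functions $\ell_j:[0,1]\to\mathbb R$. It returns a minimizer of $\sum_j\ell_j(f(z_j))$ over $\mathcal F$, with ties broken by a fixed order. The *least squares oracle* is the case $\ell_j(y)=w_j(y-y_j)^2$, where $w$ is a probability vector. In our upper bounds it may miss the infimum by $n^{-2}$.

A *reduction* is a randomized algorithm that receives the sample, the numerical parameters of the problem and a point to classify, and outputs a label. It has access to $\mathcal F$ only through the oracle.

The optimal boundary classifiers of Tsybakov and van de Geer (2005), Hu et al. (2022) and Meyer (2022) use the 0-1 loss. Hanneke et al. (2026) study the optimal statistical rate for VC classes under Tsybakov noise. Audibert and Tsybakov (2007) and Zhang, Shi and Zhou (2025) place their structural assumptions on the conditional probability instead.

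The closest algorithmic work concerns halfspaces under well-behaved marginals, where labels from a band around the current boundary point toward the target (Awasthi et al., 2017; Diakonikolas et al., 2020). Zhang, Shen and Awasthi (2020) and Zhang and Li (2021) combine this fact with online learning, and we borrow that combination. The band statistic is also the gradient of a smoothed score in the sense of Horowitz (1992).

Reductions to regression oracles are familiar in contextual bandits (Foster and Rakhlin, 2020), and oracle lower bounds in online learning (Hazan and Koren, 2016). Long and Servedio (2010) show that minimizing a convex potential can fail under label noise. Theorem 2 concerns exponentially many adaptively chosen convex fits.

## 3 Main results – optimal rate of convergence

### 3.1 Construction of the classifier

The basic step is a *sweep* through a block of $T$ observations. It uses a center $f_0$ with values in $[0,1]$, a bandwidth $b\in(0,1]$ and a penalty $\lambda\in(0,1]$. Put $p=\min\{1,2C_0b\}$ and
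$$\Phi(w)=\sup_{f\in\mathcal F}\sum_{i=1}^T\Big\{w_i\,(f-f_0)(Z_i)-\lambda p\,(f-f_0)^2(Z_i)\Big\}.$$
Completing the square shows that $\Phi(w)$ is evaluated by one least squares fit to the responses $f_0(Z_i)+w_i/(2\lambda p)$.

Let $\xi_1,\ldots,\xi_T$ be independent, equal to $\pm1$ with probability $p/2$ each and to $0$ otherwise. For $t=1,\ldots,T$, do the following.

1. Define
$$\phi_t(x)=\mathbb E_\xi\,\Phi(s_1,\ldots,s_{t-1},x,\xi_{t+1},\ldots,\xi_T),\qquad y_t=f_0(Z_t)+\tfrac12\{\phi_t(1)-\phi_t(-1)\}.$$
Compute $\hat y_t$ by replacing the expectation in $y_t$ with an average over $n^2$ draws of $\xi$, the same for both signs, and clipping to $[0,1]$.

2. Record $s_t=Y_t\,\mathbb I\{|U_t-\hat y_t|\le b\}$.

The sweep returns the least squares fit to the pairs $(Z_t,\hat y_t)$ as a new center.

Step 1 is the forecaster of Cover (1965), implemented by random playout (Cesa-Bianchi and Shamir, 2011; Rakhlin et al., 2012). Sparse playouts appear in Syrgkanis et al. (2016), and the quadratic offset in Liang et al. (2015).

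Starting from $f_0\equiv1/2$, run $J=\lceil\log_2n\rceil$ sweeps on disjoint blocks of size $T=\lfloor n/J\rfloor$. To evaluate the estimated boundary at $z$, draw $\tau$ uniformly from $\{1,\ldots,T\}$. Replace $Z_\tau$ by $z$ in the last block, run that sweep up to time $\tau$, and set $\hat f(z)=\hat y_\tau$. The whole procedure makes at most $3n^3$ calls.

### 3.2 Convergence analysis

Recall that $a=1+\theta^++(1-2\theta^-)_+$.

**Theorem 1.** *Assume (M1). There are $\lambda_0\in(0,1]$ and $C$, depending only on $C_0$ and a lower bound for $\kappa^-$, with the following property. Let $\epsilon\in(0,1]$. Let $\mathcal F$ have entropy at most $H$ and contain a function $\bar f$ with $\|\bar f-f^*\|_\infty\le\epsilon^{\theta^+}$. Take $b=\epsilon^{\theta^+}$ and $\lambda=\lambda_0\epsilon^{(1-2\theta^-)_+}$. If $n\ge H\epsilon^{-a}\log n$, then*
$$\mathbb E\,\mathcal E(\hat f)\le C\epsilon .$$

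The class need not be convex, and the constants depend on neither $d$ nor $\mu$.

**Theorem 2.** *There are $c,C>0$, depending only on $\kappa^\pm$, with the following property. Let $C_0\ge C$ and $0<\epsilon\le c$. Put $h=H$ if $\kappa^-\le1$ and $h=\epsilon^5H$ if $\kappa^->1$. Suppose that $h\ge C$ and*
$$n\le cH\epsilon^{-a}.$$
*For every reduction that makes at most $e^{ch}$ calls to the regression oracle, there are an ordered class $\mathcal F$ of at most $e^H$ functions and a distribution satisfying (M1), with $X$ uniform and $f^*\in\mathcal F$, under which the expected excess risk is at least $c\epsilon$.*

Taking $H=\epsilon^{-6}$ shows that, for every $\kappa^\pm$, no reduction with polynomially many calls satisfies Theorem 1 with a smaller exponent.

**Remark 1 (Origin of the gap).** The difference from the exponent of Lemma 1 is
$$a-(2-\theta^-)=(\theta^+-\theta^-)+(2\theta^--1)_+ .$$
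The first term is the price of inconsistent separation. The band must be narrow enough for the sharpest part of the boundary, and then it holds too few labels for the flattest part. The second term appears when $\kappa^->1$. Large errors on a small set are then costly, but few observations in the band detect them. The best case is $K\equiv1$, with rate $(H/n)^{2/3}$ up to logarithms. For $K\equiv\infty$, reductions obtain $(H/n)^{1/2}$, whereas 0-1 loss minimization obtains $H/n$.

### 3.3 General regression methods

For linear separation the oracle can be replaced by a statistical guarantee. Consider a method that maps $N\ge0$ independent copies of $(Z,W)$ to an arbitrary function $\hat w$. Let $w(z)=\mathbb E[W\mid Z=z]$.

**(R)** Whenever $|W|\le D$ and the law $\mu'$ of $Z$ satisfies $1/2\le d\mu'/d\mu\le2$,
$$\mathbb E\|\hat w-w\|^2_{L_2(\mu')}\le(1+\eta)\|f^*-w\|^2_{L_2(\mu')}+A(N+1)^{-2/(2+\rho)}\qquad\text{for all }N\le n.$$

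**Theorem 3.** *Assume (M1) with $K\equiv1$. There are $\eta,D,C>0$, depending only on $C_0$, such that if (R) holds with $A\ge1$ and a known $\rho\ge0$, then $O(\log n)$ calls to the method produce a function $\hat f$ with*
$$\mathbb E\,\mathcal E(\hat f)\le CA\,n^{-2/(3+\rho)}.$$

This is the Mammen–Tsybakov rate for noise exponent 1.

## 4 Main results – breaking the "curse of dimensionality"

### 4.1 Optimal rate of convergence

Under (M2), the first term in Remark 1 can be removed by the divide-and-conquer device of Hu et al. Define
$$r(\kappa)=\frac{\kappa+1}{\kappa+2+\rho\kappa},\qquad r=\min\{r(\kappa^-),r(\kappa^+)\}.$$
The minimum is attained at $\kappa^-$ if $\rho\le1$, and at $\kappa^+$ otherwise.

**Theorem 4.** *Fix $d$. Assume (M1), (M2), (S) and $\kappa^+\le1$. There is a classifier $\hat f$, using only $C_0$, $\alpha$ and $\tilde O(n^3)$ least squares fits over the classes $\mathcal F_S$, such that*
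$$\mathbb E\,\mathcal E(\hat f)=\tilde O(n^{-r}).$$
*No fit is made at prediction time. On each of $\tilde O(1)$ cubes, $\hat f$ is formed from $O(\log^2n)$ fitted functions by taking medians and adding constants.*

Say that a set of boundaries is *$\rho$-rich* if, for every small $\delta$, it contains all functions $\frac12+\sum_{j\le k}\omega_j\psi_j$ with $\omega\in\{0,1\}^k$. Here $k\ge c\delta^{-\rho}$, the functions $0\le\psi_j\le\delta$ have disjoint supports of volume at most $1/k$, and each exceeds $c\delta$ on a set of volume at least $c/k$.

**Lemma 2.** *Let $C_0$ be large enough. Over the distributions that satisfy (M1) and (M2) and have their boundary in a $\rho$-rich set, the minimax excess risk is at least $cn^{-r}$.*

### 4.2 Smooth boundary with compositional structure

Let $f^*=h_l\circ\cdots\circ h_0$. Each coordinate of $h_i$ takes values in $[0,1]$, lies in a fixed $\beta_i$-Hölder ball, and depends on at most $t_i$ of its $d_i$ arguments. Put
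$$\rho=\frac{d^*}{\beta^*}:=\max_i\frac{t_i}{\beta_i\prod_{j>i}\min\{\beta_j,1\}}.$$
For small $\delta$, such a function is within $\delta$ in sup norm of a ReLU network with depth $O(\log(1/\delta))$ and $O(\delta^{-\rho}\log(1/\delta))$ nonzero weights in $[-1,1]$ (Schmidt-Hieber, 2020; Meyer, 2022, Lemma 3.9). Networks with depth at most $\log^2n$, at most $S\le n$ such weights and clipped output have entropy $O(S\log^3n)$ (Schmidt-Hieber, 2020, Lemma 5). Hence (S) holds for these networks.

**Corollary 1.** *Fix $d$ and assume (M1), (M2) and $\kappa^+\le1$.*

*(a) For compositional boundaries, least squares fits of sparse ReLU networks give a classifier whose boundary is a ReLU network on each cube and whose expected excess risk is $\tilde O(n^{-r})$. If $d^*\le\beta^*$, this is*
$$\tilde O\Big(n^{-\frac{(\kappa^-+1)\beta^*}{(\kappa^-+2)\beta^*+\kappa^-d^*}}\Big).$$

*(b) If $f^*(z)=\sum_jg_j(z_j)$ takes values in $[1/4,3/4]$ and each $g_j$ lies in a fixed $\beta$-Hölder ball, the rate $\tilde O(n^{-r})$ with $\rho=1/\beta$ is attained in time polynomial in $n$.*

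*Proof.* Part (a) holds because medians are computed by ReLU networks.

For (b), let $\mathcal F_S$ consist of additive piecewise polynomials of degree $\lceil\beta\rceil-1$ on $S$ equal intervals. Require their Bernstein coefficients $c_{jk}$ to satisfy $\sum_j\min_kc_{jk}\ge0$ and $\sum_j\max_kc_{jk}\le1$. These functions are $[0,1]$-valued and lie in a space of dimension $O(S)$, so the entropy is $O(S\log n)$. The piecewise Taylor approximation of $f^*$ has error $O(S^{-\beta})$. Its coefficients are within $o(1)$ of values of the $g_j$, so it is feasible for large $S$. Thus (S) holds, and each fit is a convex quadratic program solved to polynomial accuracy. ∎

Additive classes are $\rho$-rich by the usual bump construction. So are compositional classes with large enough Hölder radii and $t_i\le\min_{j<i}d_j$ for $i\ge1$ (Schmidt-Hieber, 2020, proof of Theorem 3). In these cases Corollary 1 is minimax optimal up to logarithms.

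## 5 Discussion

We have determined the best exponent with which regression over a class can be turned into classification under (M1). The conjecture of Hu et al. holds in algorithmic form when the separation is locally consistent and $K\le1$. If either requirement is dropped, black-box reductions cannot match 0-1 loss minimization on every class.

The results have limits. Theorem 2 is not a hardness result for any explicit class, and an algorithm that exploits a particular class may do better. For $\kappa^->1$ it requires $H\gtrsim\epsilon^{-5}$. The logarithmic factor in Theorem 4 depends on $d$ through the number of cubes. Finally, least squares over deep networks is itself a nonconvex problem. Corollary 1(a) shows only that classification needs no harder subroutine.

## 6 Technical details

*Proof of Lemma 1.* By (1) and Jensen's inequality, the difference between the losses of $f$ and $f^*$ has second moment at most $C_0\|f-f^*\|_1\le C\mathcal E(f)^{\theta^-}$. Apply the inequalities of Bernstein and Young. With probability at least $1-2Me^{-x}$, every empirical excess risk is within
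$$\tfrac12\mathcal E(f_j)+C\{(x/k)^{1/(2-\theta^-)}+x/k\}$$
of $\mathcal E(f_j)$. Compare $\hat f$ with the best $f_j$ and integrate over $x$. The claim is trivial if $\log(2M)>k$. ∎

We use one more standard fact. Let $\mu_T$ be the empirical measure of $Z_1,\ldots,Z_T$. Suppose a class of $[0,1]$-valued functions has a sup-norm $\delta$-net of size $M$. Then every data-dependent member $\hat g$ satisfies
$$\mathbb E\,\mu\hat g\le2\,\mathbb E\,\mu_T\hat g+2(\log M)/T+3\delta. \tag{2}$$
Indeed, $e^{-x}\le1-x/2$ on $[0,1]$, so $\mathbb E\exp\{T(\mu g/2-\mu_Tg)\}\le1$ for each $g$ in the net. Sum over the net and apply Jensen's inequality.

### 6.1 Upper bound – proof of Theorem 1

**Lemma 3.** *For a sweep with a fixed center $f_0$, and any $\bar f\in\mathcal F$,*
$$\mathbb E\sum_{t=1}^Ts_t\{\bar f(Z_t)-\hat y_t\}\le\lambda pT\|\bar f-f_0\|_2^2+H/\lambda+4pT/n .$$

*Proof.* Let $\mathcal G_t$ be generated by $Z_1,\ldots,Z_T$, the first $t-1$ observations and the simulations up to time $t$. Then $\hat y_t$ is $\mathcal G_t$-measurable and $\mathbb P(s_t\ne0\mid\mathcal G_t)\le p$.

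Put $V_t=\phi_t(s_t)$, $V_0=\mathbb E_\xi\Phi(\xi)$ and $\bar\phi_t=\frac12\{\phi_t(1)+\phi_t(-1)\}$. The variable $V_t-s_t\{y_t-f_0(Z_t)\}$ equals $\phi_t(0)$ if $s_t=0$, and $\bar\phi_t$ otherwise. Convexity gives $\bar\phi_t\ge\phi_t(0)$. Its conditional mean is therefore at most $(1-p)\phi_t(0)+p\bar\phi_t=V_{t-1}$. Summing over $t$,
$$\mathbb E\,\Phi(s)-\mathbb E\sum_ts_t\{y_t-f_0(Z_t)\}\le\mathbb EV_0 .$$

For $|g|\le1$ we have $\mathbb Ee^{\lambda\xi_ig}=1+p(\cosh\lambda g-1)\le e^{p\lambda^2g^2}$. So for $w=\xi$, the expected maximum over the net of the sum defining $\Phi$ is at most $H/\lambda$. Passing from the net to $\mathcal F$ costs at most $3pT/n$.

For every draw of $\xi$, the quantity averaged in $y_t$ lies in $[0,1]$, because $\Phi$ is a supremum of affine functions of $w_t$ with slopes in $[-f_0(Z_t),1-f_0(Z_t)]$. The oracle underestimates $\Phi$ by at most $1/n$. Hence $\mathbb E|\hat y_t-y_t|\le1/n$, and replacing $y_t$ by $\hat y_t$ costs at most $pT/n$. Finally, bound $\Phi(s)$ from below by its value at $\bar f$. ∎

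For the $j$th sweep, define
$$L_j=\mathbb E\,\frac1T\sum_t|f^*(Z_t)-\hat y_t|^{1+\gamma(Z_t)}.$$

**Lemma 4.** *Assume (M1) and let $\epsilon\in(0,1]$. If $\|\bar f-f^*\|_\infty\le b\le\epsilon^{\theta^+}$ and $\lambda\le\lambda_0\epsilon^{(1-2\theta^-)_+}$, then*
$$L_J\le C\Big(\epsilon+\frac{H\log n}{\lambda bn}\Big).$$

*Proof.* Write $\Delta=f^*(Z_t)-\hat y_t$, $\gamma=\gamma(Z_t)$ and $v=\mathbb E[s_t\mid\mathcal G_t]$. Then $v$ is the integral of $m(Z_t,\cdot)$ over $[\hat y_t-b,\hat y_t+b]\cap[0,1]$, an interval of length between $b$ and $2b$.

If $|\Delta|\ge2b$, then $m$ has the sign of $\Delta$ on this interval and $|m|\ge(|\Delta|/2)^\gamma/C_0$. Also $\bar f(Z_t)-\hat y_t$ has the same sign and size at least $|\Delta|/2$. If $|\Delta|<2b$, then $|v|\le2C_0b(3b)^\gamma$ and $|\bar f(Z_t)-\hat y_t|\le3b$. Since $b^{1+\gamma}\le\epsilon$, in both cases
$$v\{\bar f(Z_t)-\hat y_t\}\ge b\,(c|\Delta|^{1+\gamma}-C\epsilon).$$

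Let $f_j$ be the center returned by sweep $j$, which is independent of the next block. Put $\epsilon'=\epsilon+H/(\lambda bT)$, so that $\epsilon'\ge1/n$. Lemma 3 and $p\le2C_0b$ give
$$L_{j+1}\le C\lambda\,\mathbb E\|f_j-\bar f\|_2^2+C\epsilon'. \tag{3}$$

In the empirical $L_2$ norm of block $j$, we have $\|f_j-\bar f\|\le2\|\hat y-\bar f\|+1/n$. Let $q=\max\{2,1+\bar\gamma\}$. Then $|\Delta|^q\le|\Delta|^{1+\gamma}$, $b^q\le\epsilon$ and $1-2/q=(1-2\theta^-)_+$. By (2) and Jensen's inequality,
$$\mathbb E\|f_j-\bar f\|_2^2\le C\big(L_j^{2/q}+\epsilon^{2/q}+H/T\big).$$
Insert this in (3) and use $\epsilon^{1-2/q}L_j^{2/q}\le\epsilon+L_j$. For small $\lambda_0$ we obtain $L_{j+1}\le L_j/2+C\epsilon'$. Since $L_1\le1$, the claim follows. ∎

The value $\hat y_\tau$ does not use $(U_\tau,Y_\tau)$. For an independent $Z\sim\mu$, the pair $(Z,\hat f(Z))$ therefore has the same law as $(Z_\tau,\hat y_\tau)$. By (1), $\mathbb E\,\mathcal E(\hat f)\le CL_J$. Since $\lambda b=\lambda_0\epsilon^{a-1}$, Lemma 4 proves Theorem 1. ∎

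### 6.2 Lower bound – proof of Theorem 2

We choose a random boundary whose posterior mean is unaffected by labels outside a thin band. We then hide it among random decoys, one of which does at least as well under each convex loss that the reduction tries.

**The distributions.** Put $t=u-1/2$. For $|x|\le w\le1/4$, define
$$\psi_{x,w,\gamma}(t)=\begin{cases}\operatorname{sgn}(x-t)\,|x-t|^\gamma,&|t|\le2w,\\-\operatorname{sgn}(t)\,|t|^\gamma,&|t|>2w.\end{cases}\tag{4}$$
This function has the sign of $x-t$, and its size is within a factor $2^\gamma$ of $|x-t|^\gamma$. Set
$$b=\epsilon^{\theta^+},\qquad B=\begin{cases}2\epsilon^{\theta^-},&\kappa^-\le1,\\1/4,&\kappa^->1,\end{cases}\qquad\pi=\frac{\epsilon}{4B(3B)^{\bar\gamma}},\qquad\omega=\frac\pi4 .$$
For small $\epsilon$ we have $b<B\le1/4$ and $\pi\le1/2$. Moreover, $\pi$ is constant if $\kappa^-\le1$ and $\pi\asymp\epsilon$ otherwise. Thus $\omega^5H\asymp h$.

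Let $\nu$ put mass $\pi/2$ on each of $\pm B$ and mass $(1-\pi)/2$ on each of $\pm b$. With $c_0=3^{-\underline\gamma}/32$, define
$$m_{\pm B}=c_0\psi_{\pm B,B,\bar\gamma},\qquad m_{\pm b}=c_0\psi_{\pm b,b,\underline\gamma}\mp e,\qquad e(t)=\frac{\pi B\{m_B(t)-m_{-B}(t)\}}{2(1-\pi)b}\,\mathbb I\{|t|>2b\}.$$
Since $|m_B-m_{-B}|\le2c_0(3B)^{\bar\gamma}$, we have $|e|\le c_0b^{\underline\gamma}/2$. Each $m_x$ therefore satisfies (M1) with boundary $1/2+x$ and exponent $\kappa^-$ or $\kappa^+$. Also $|m_x|\le1/7$.

Cut $[0,1]^{d-1}$ into $M=4(n+1)^2$ equal slabs. A vector $x\in[-B,B]^M$ represents the function equal to $1/2+x_i$ on slab $i$. Draw the true boundary as $x^*\sim\nu^{\otimes M}$. Let $X$ be uniform, with $m=m_{x_i^*}$ on slab $i$.

One observation $(t,y)$ in slab $i$ gives $x_i^*$ a posterior $\nu_i(x)\propto\nu(x)\{1+y\,m_x(t)\}$, so $\nu_i\ge\frac34\nu$. Let $\bar x_i$ be its mean. The choice of $e$ makes $\int x\,m_x(t)\,d\nu(x)=0$ for $|t|>2b$, and then $\bar x_i=0$. For $|t|\le2b$,
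$$|\bar x_i|\le\tfrac76c_0\{\pi B(3B)^{\bar\gamma}+b(3b)^{\underline\gamma}\}\le\epsilon/16\le\pi B/4 .$$
For a slab without observations, put $\nu_i=\nu$.

Let $E_0$ be the event that the $n$ sample points and the test point lie in distinct slabs, and that at most $16bn$ sample points have $|t|\le2b$. Then $\mathbb P(E_0)\ge1/2$. On $E_0$, if $c$ is small enough,
$$I:=\sum_i\frac{\bar x_i^2}{\pi B^2}\le Cnb\,\epsilon B^{\bar\gamma-1}\le Cn\epsilon^a\le\frac H{32}. \tag{5}$$

**One query.** Let $\nu'=\frac12(\delta_0+\nu)$, a law on $\mathcal A=\{0,\pm b,\pm B\}$. Every atom of $\nu'$ and of each $\nu_i$ has mass at least $\omega$. A query asks to maximize a function $G(x)=\sum_iG_i(x_i)$ with every $G_i$ concave.

**Lemma 5.** *Assume (5) and $\omega^5H\ge256$. For every such $G$ there is a level $\Lambda$ with*
$$\nu'^{\otimes M}(G\ge\Lambda)\ge\tfrac12e^{-H/4},\qquad\big(\textstyle\bigotimes_i\nu_i\big)(G>\Lambda)\le e^{-\omega^4H/64}.$$

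*Proof.* Define the probability measure $\nu_i'=\nu'+\frac{\bar x_i}{2B}(\delta_B-\delta_{-B})$. Since $\nu_i\ge\frac34\nu$ and $|\bar x_i|\le\pi B/4$, the measure $\nu_i-\nu_i'+\frac12\delta_0$ is nonnegative. It has mass $1/2$ and mean zero. Jensen's inequality gives
$$\nu_i'G_i\ge\nu_iG_i. \tag{6}$$

Let $a_i$ maximize $G_i$ on $\mathcal A$, and put $R_i=G_i(a_i)-\nu_iG_i$. The minimum of $G_i$ on $\mathcal A$ is attained at $B$ or $-B$, so its range on $\mathcal A$ is at most $R_i/\omega$. Let $k=\omega H/16$.

If at most $k$ of the $R_i$ are positive, take $\Lambda=\max_{\mathcal A^M}G$. The first probability is at least $\omega^k\ge e^{-H/16}$, and the second is zero.

Otherwise, choose $\tau>0$ so that $\sigma_i=\min\{1,\tau R_i\}$ satisfies $\sum_i\sigma_i^2=k$. Set
$$\Lambda=\sum_i(\nu_iG_i+\sigma_iR_i)-\frac{\sqrt k}{\tau\omega},\qquad\tilde\nu_i=(1-\sigma_i)\nu_i'+\sigma_i\delta_{a_i}.$$
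By (6), $\tilde\nu_iG_i\ge\nu_iG_i+\sigma_iR_i$. Under $\bigotimes_i\tilde\nu_i$, the variance of $G$ is at most $\sum_{\sigma_i<1}R_i^2/(4\omega^2)\le k/(4\tau^2\omega^2)$. By Chebyshev's inequality, $G\ge\Lambda$ has probability at least $3/4$ under this law. Moreover,
$$\chi^2(\tilde\nu_i\,\|\,\nu')\le\frac{4\bar x_i^2}{\pi B^2}+\frac{2\sigma_i^2}{\omega}.$$
The Cauchy–Schwarz inequality now gives $\nu'^{\otimes M}(G\ge\Lambda)\ge\frac9{16}e^{-4I-2k/\omega}\ge\frac12e^{-H/4}$.

For the second bound we claim that, under $\nu_i$,
$$\mathbb E\exp\{\tau\omega^2(G_i-\nu_iG_i-\sigma_iR_i)\}\le\exp(-\omega^3\sigma_i^2/2).$$
If $\sigma_i<1$, Hoeffding's lemma bounds the left side by $\exp(\omega^2\sigma_i^2/8-\omega^2\sigma_i^2)$. If $\sigma_i=1$, the variable in parentheses is nonpositive with mean $-R_i\le-1/\tau$. It is then at most $-1/\tau$ on some atom, so the left side is at most $1-\omega(1-e^{-\omega^2})$. Both bounds imply the claim.

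Markov's inequality bounds the second probability by $\exp(\omega\sqrt k-\omega^3k/2)$. Since $k\ge16\omega^{-4}$, this is at most $e^{-\omega^3k/4}=e^{-\omega^4H/64}$. ∎

**Adaptive queries.** Let $\mathcal F$ consist of $L=\lfloor e^H\rfloor-1$ independent decoys with law $\nu'^{\otimes M}$, followed by $x^*$. The oracle returns the first minimizer. For small $c$, the number of calls is at most $Q=\lfloor e^{\omega^4H/128}\rfloor$. We compare the actual run with the *decoy run*, in which the oracle uses only the decoys.

Condition on the sample, the test point and the random seed, and suppose $E_0$ holds. Then $x^*\sim\bigotimes_i\nu_i$, independently of the decoys.

Fix a sequence of fewer than $Q$ decoy indices. If these decoys are supplied as answers, the next query is independent of all other decoys. By Lemma 5, none of the others reaches its level $\Lambda$ with probability at most $\exp\{-(L-Q)e^{-H/4}/2\}$. There are at most $L^Q$ such sequences. So with probability at least $1-\omega/4$, every query of the decoy run has a decoy at or above its level, provided $h\ge C$.

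The queries of the decoy run are independent of $x^*$. Hence $x^*$ exceeds one of their levels with probability at most $Qe^{-\omega^4H/64}\le\omega/4$. The two runs therefore coincide with probability at least $1-\omega/2$.

Suppose the test point has $|t|\le B/2$, an event of probability $B$ independent of $E_0$. The value of $x^*$ on the test slab has law $\nu$ and is independent of the label $\hat Y$ output by the decoy run. It equals $-\hat YB$ with probability $2\omega$. In that case $\hat Y$ is not the Bayes label, and $|m|\ge c_0(B/2)^{\bar\gamma}$ at the test point. The excess risk, averaged over the construction, is thus at least
$$\tfrac12\,B\,\omega\,c_0(B/2)^{\bar\gamma}\ge c\epsilon .$$
Some realization of the decoys and of $x^*$ attains this bound. ∎

### 6.3 General regression methods – proof of Theorem 3

Take $b=n^{-1/(3+\rho)}$, $\eta\le1/2$ and $M=2C_0/\eta$. We may assume $Mb\le1$, since otherwise the bound is trivial. We describe one update of a current boundary $f$. Write $\Delta=f^*-f$.

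Keep every observation with $|U-f(Z)|\le b$, and keep each other one with probability $Mb$. The retention probability given $Z$ lies in $[Mb,(1+\eta)Mb]$. So the law $\mu'$ of a retained $Z$ is within a factor $1+\eta$ of $\mu$. Give each retained point the response
$$W=f(Z)+\frac{M}{3C_0}\,Y\,\mathbb I\{|U-f(Z)|\le b\},$$
and let $w$ be the regression function.

Where $|\Delta|\ge2b$, the integral of $m$ over the band is $b\Delta$ times a factor in $[1/(2C_0),3C_0]$. There $(w-f)/\Delta\in[\zeta,1]$, with $\zeta=1/(12C_0^2)$. Elsewhere the integral has size at most $6C_0b^2$, so $|w-f|\le2b$. Consequently,
$$(w-f^*)^2\le(1-\zeta)\Delta^2+16b^2,\qquad(w-f)^2\le\Delta^2+4b^2. \tag{7}$$

A single fit need not preserve this contraction, so we take $R$ relaxed greedy steps, in the spirit of Lee et al. (1996). Put $h_0=f$. At step $k$, apply the method to a fresh batch with responses $h_k(Z)+\{W-h_k(Z)\}/\eta$. Truncate the output $\hat w_k$ at the bound of these responses, which does not increase its error. Set $h_{k+1}=(1-\eta)h_k+\eta\hat w_k$. All responses are bounded by a constant $D$ depending on $C_0$, $\eta$ and $R$.

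Use $L_2(\mu')$ norms. Put $x_k=\mathbb E\|h_k-w\|^2$, and let $\delta^2$ bound the expectation of the last term in (R). Multiplying (R) by $\eta^2$ gives
$$\begin{aligned}x_{k+1}&\le(1+\eta)\,\mathbb E\|(1-\eta)h_k+\eta f^*-w\|^2+\eta^2\delta^2\\&\le x_k+\eta(1+\eta)\|w-f^*\|^2-\eta(1-\eta^2)\,\mathbb E\|h_k-f^*\|^2+\eta^2\delta^2 .\end{aligned}$$
Let $f_{\rm new}$ be the average of $h_0,\ldots,h_{R-1}$, clipped to $[0,1]$. Summing over $k$,
$$\mathbb E\|f_{\rm new}-f^*\|^2\le\frac{\|w-f^*\|^2}{1-\eta}+\frac{\|w-f\|^2}{R\eta(1-\eta^2)}+\delta^2 .$$
Choose $\eta$ small and then $R$ large, both depending only on $\zeta$. By (7), after returning to $\mu$,
$$\mathbb E\|f_{\rm new}-f^*\|_2^2\le(1-\zeta/2)\|f-f^*\|_2^2+C(b^2+\delta^2).$$

Start from $f\equiv1/2$ and make $\lceil(2/\zeta)\log n\rceil$ updates. In the $i$th update from the end, give each call $\lfloor n/(2Ri^2)\rfloor$ observations before retention. This uses at most $n$ observations. For a binomial count $N$ with parameters $(k,s)$, we have $\mathbb E(N+1)^{-1}\le1/((k+1)s)$. So in that update we may take
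$$\delta^2=CAi^2(nb)^{-2/(2+\rho)}=CAi^2b^2.$$
Since $\sum_ii^2(1-\zeta/2)^i<\infty$, the final mean squared error is at most $CAb^2$. Now apply (1). ∎

### 6.4 Global convergence analysis – proof of Theorem 4

We first remove the fits made at prediction time. The construction combines median boosting (Kégl, 2003) with smooth boosting (Barak et al., 2009) at all dyadic levels.

**Lemma 6.** *In the setting of Lemma 4, let $\kappa^-\le1$ and $q=1+\bar\gamma\ge2$. From the last sweep, $O(\log^2n)$ further least squares fits produce a function $h$, without knowledge of $q$, such that*
$$\mathbb E\|h-f^*\|_q^q\le C(L_J+b^q)\log n+CH(\log n)^3/n .$$

*Proof.* Put $E=\sum_i|\bar f(Z_i)-\hat y_i|^q$ and $j_*=\lfloor\log_2T\rfloor$. Let $R$ be the least odd integer above $64\log T$. For $0\le j\le j_*$, let $\mathcal W_j$ be the set of probability vectors in $\mathbb R^T$ with entries at most $2^{-j}$.

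For any successive $v^1,\ldots,v^R\in[0,1]^T$, entropic follow-the-regularized-leader chooses $w^l\in\mathcal W_j$ from $v^1,\ldots,v^{l-1}$ so that
$$\max_{w\in\mathcal W_j}\sum_l\langle w,v^l\rangle\le\sum_l\langle w^l,v^l\rangle+2\sqrt{R\log T} \tag{8}$$
(Shalev-Shwartz, 2012, Theorem 2.11).

In round $l$, fit $f^l$ to the values $\hat y_i$ with weights $w^l$. Let $\sigma_l^2$ be its weighted squared error. Comparison with $\bar f$ and Jensen's inequality give $\sigma_l\le(E/2^j)^{1/q}+1/n$. Set $v_i^l=\mathbb I\{|f^l(Z_i)-\hat y_i|>2\sigma_l\}$, so that $\langle w^l,v^l\rangle\le1/4$.

The right side of (8) is then below $R/2$. Hence fewer than $2^j$ indices have $\sum_lv_i^l\ge R/2$. Let $g_j$ be the median of $f^1,\ldots,f^R$, and put $r_j=2\max_l\sigma_l$. The interval $I_j(Z_i)=[g_j(Z_i)-r_j,\,g_j(Z_i)+r_j]$ misses $\hat y_i$ for fewer than $2^j$ indices. In particular, $I_0$ never misses.

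Define $h(z)$ by starting from $g_{j_*}(z)$ and projecting successively onto $I_{j_*-1}(z),\ldots,I_0(z)$. Each projection is a median of three numbers and stays in $[0,1]$. If $I_0(Z_i),\ldots,I_j(Z_i)$ all contain $\hat y_i$, then $|h(Z_i)-\hat y_i|\le2r_j$. Each $j$ is the largest such level for fewer than $2^{j+1}$ indices. Therefore
$$\sum_i|h(Z_i)-\hat y_i|^q\le\sum_j2^{j+1}(2r_j)^q\le CE\log n+C .$$

Changing each fit and each radius by at most $1/n$ changes $h$ by at most $2/n$. So the possible functions $|h-f^*|^q$ have a $(2q/n)$-net of log-size $CH\log^2n$. Apply (2), together with $\mathbb E E\le CT(L_J+b^q)$. ∎

Partition $[0,1]^{d-1}$ into cubes of side $1/\lceil(\log n)^{1/\alpha}\rceil$. In a cube $D$ with $n_D$ observations, form two subsamples of size $k=\lfloor n_D/2\rfloor$. On the first, run the sweeps and Lemma 6 for every class $\mathcal F_S$ and every dyadic $b,\lambda\in[1/n,1]$. On the second, select among the $O(\log^3n)$ resulting functions by their 0-1 loss. If $k<2$, output $1/2$.

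Given $n_D$, the observations in $D$ are independent and satisfy (M1) with the local extremes $\kappa_D^\pm$ of $K$. By (M2), these differ by $O(1/\log n)$, and so do the corresponding values of $\gamma$ and $\theta$. With $q=1+1/\kappa_D^-$, we therefore have
$$|x|^{1+\gamma(z)}\le C|x|^q+1/n\qquad\text{for }|x|\le1,\ z\in D. \tag{9}$$

Put $\theta=\kappa_D^-/(\kappa_D^-+1)\le1/2$ and
$$\epsilon_0=k^{-r(\kappa_D^-)}=k^{-1/(2-\theta+\rho\theta)}\ge n^{-2/3}.$$
Let $S$ be the largest power of two not exceeding $\epsilon_0^{-\rho\theta}$. Then $S\le k$, and by (S) the approximation error is $\tilde O(\epsilon_0^\theta)$. For $\epsilon=\epsilon_0\log^Cn$ with $C$ large, this error is at most $\epsilon^{\theta_D^+}/2$. We may assume $\epsilon\le1$, since otherwise the bound below is trivial.

Take the largest dyadic $b$ and $\lambda$ allowed by Lemma 4. For large $n$ they lie in the grid, and $b\gtrsim\epsilon_0^\theta$, $\lambda\gtrsim\epsilon_0^{1-2\theta}$. Hence
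$$\frac{H}{\lambda bk}=\tilde O\big(\epsilon_0^{-\rho\theta-1+\theta}/k\big)=\tilde O(\epsilon_0).$$
By Lemmas 4 and 6, (1) and (9), this candidate has expected excess risk $\tilde O(\epsilon_0)$ under the conditional law on $D$. The function $r(\cdot)$ is monotone and $r\le1/(2-\theta^-)$. By Lemma 1, the selected function has expected conditional excess risk $\tilde O((n_D+1)^{-r})$.

Finally, $\mu(D)\,\mathbb E(n_D+1)^{-r}\le\mu(D)^{1-r}n^{-r}\le n^{-r}$. Sum over the $\tilde O(1)$ cubes. ∎

### 6.5 Minimax lower bound – proof of Lemma 2

Let $K$ be constant, equal to whichever of $\kappa^\pm$ attains $r$, and put $\gamma=1/K$. Let $X$ be uniform. For each member $f$ of the bump family, take $m(z,u)=\frac12\psi_{f(z)-1/2,\,\delta,\,\gamma}(u-\frac12)$ from (4). Conditions (M1) and (M2) hold.

Flipping one bit changes $m$ by at most $C\delta^\gamma$ on a set of volume at most $4\delta/k$. The Kullback–Leibler divergence between the two samples is thus at most $Cn\delta^{1+2\gamma+\rho}$. The two Bayes classifiers disagree on a set of volume $c\delta/k$ on which both values of $|m|$ exceed $c\delta^\gamma$. These sets are disjoint for different bits.

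Take $\delta$ to be a small multiple of $n^{-1/(1+2\gamma+\rho)}$. Assouad's lemma gives a minimax excess risk of at least $c\delta^{1+\gamma}\asymp n^{-r}$. ∎

## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.

Awasthi, P., Balcan, M.-F. and Long, P. M. (2017). The power of localization for efficiently learning linear separators with noise. *J. ACM* 63.

Barak, B., Hardt, M. and Kale, S. (2009). The uniform hardcore lemma via approximate Bregman projections. *SODA*.

Cesa-Bianchi, N. and Shamir, O. (2011). Efficient online learning via randomized rounding. *NIPS*.

Cover, T. M. (1965). Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*.

Diakonikolas, I., Kontonis, V., Tzamos, C. and Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. *COLT*.

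Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.

Hanneke, S., Wang, H. and Xue, M. (2026). Optimal learning under Tsybakov noise. arXiv:2608.08416.

Hazan, E. and Koren, T. (2016). The computational power of optimization in online learning. *STOC*.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* 60.

Hu, T., Liu, R., Shang, Z. and Cheng, G. (2022). Minimax optimal deep neural network classifiers under smooth decision boundary. arXiv:2207.01602.

Kégl, B. (2003). Robust regression by boosting the median. *COLT*.

Kim, Y., Ohn, I. and Kim, D. (2021). Fast convergence rates of deep neural networks for classification. *Neural Networks* 138.

Lee, W. S., Bartlett, P. L. and Williamson, R. C. (1996). Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Trans. Inform. Theory* 42.

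Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

Long, P. M. and Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning* 78.

Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.* 27.

Meyer, J. T. (2022). Optimal convergence rates of deep neural networks in a classification setting. arXiv:2207.12180.

Rakhlin, A., Shamir, O. and Sridharan, K. (2012). Relax and randomize: from value to algorithms. *NIPS*.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.

Shalev-Shwartz, S. (2012). Online learning and online convex optimization. *Found. Trends Mach. Learn.* 4.

Syrgkanis, V., Luo, H., Krishnamurthy, A. and Schapire, R. E. (2016). Improved regret bounds for oracle-based adversarial contextual bandits. *NIPS*.

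Tsybakov, A. B. and van de Geer, S. A. (2005). Square root penalty: adaptation to the margin in classification and in edge estimation. *Ann. Statist.* 33.

Zhang, C. and Li, Y. (2021). Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. *COLT*.

Zhang, C., Shen, J. and Awasthi, P. (2020). Efficient active learning of sparse halfspaces with arbitrary bounded noise. *NeurIPS*.

Zhang, Z., Shi, L. and Zhou, D.-X. (2025). Optimal convergence rates of deep neural network classifiers. arXiv:2506.14899.
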